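# The price of policy learning "without" overlap: Minimax rates and hereditary local entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Ren, Yang and Wang showed that offline policy learning succeeds when only the optimal policy is well covered by the data. Their bound scales with the average inverse propensity of that policy. We determine how small the accompanying complexity factor can be, for every policy class and every context distribution.

Consider $T$ i.i.d. observations with $K$ actions, bounded rewards, a known behavior policy and a known context distribution. Suppose the average inverse propensity of the optimal policy is at most $C$, where $2K\le C\le T/4$. We show that, up to absolute constants, the minimax suboptimality lies between $\varepsilon$ and $\varepsilon\log^*(T/C)$. Here $\varepsilon$ is the fixed point of a local entropy maximized over subpopulations. The iterated logarithm disappears under a doubling condition, and an example shows that it is necessary in general.

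As a consequence, the rate $T^{-1/2}$ is attainable exactly when a star number is finite. The factor $\sqrt{\log T}$ of Jin et al. cannot be removed for linear rules or decision trees. Classes with entropy of order $\varepsilon^{-\rho}$ have minimax rate $(C/T)^{1/(2+\rho)}$, even when $\rho<1$ and pointwise overlap would give $\sqrt{C/T}$.

## 1 Introduction

Offline policy learning uses logged contexts, actions and rewards to choose a decision rule from a class $\Pi$. Under uniform overlap, the suboptimality is of order $T^{-1/2}$, with a constant governed by the VC dimension or an entropy integral (Kitagawa and Tetenov, 2018; Zhou et al., 2023).

Jin et al. (2022) dispense with uniform overlap. Their pessimistic learner satisfies, with high probability,

$$Q(\pi^*)-Q(\hat\pi)\le \beta\, V(\pi^*),\qquad \beta\asymp\sqrt{\text{N-dim}(\Pi)\log(TK^2)}. \tag{1}$$

Here $Q$ is the policy value, $\pi^*$ is the best policy in $\Pi$, and N-dim is the Natarajan dimension. The leading part of $TV(\pi^*)^2$ is the *average* inverse propensity of $\pi^*$.

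The factor $\beta$ has the size of a union bound over the behaviors of $\Pi$ on the sample. Under uniform overlap, chaining improves on such a bound. It removes the logarithm and extends the root-$T$ rate to many classes of infinite dimension. The lower bound of Jin et al. does not exclude the same improvement in (1): it concerns a *pointwise* bound on the propensity of $\pi^*$, and it matches only up to logarithms.

We show that this improvement is impossible for most classes of interest, whatever the learner. We also identify the quantity that replaces the entropy integral.

### 1.1 Preview of contributions

All results concern batched data with a known behavior policy. The upper bounds use the context distribution. The lower bounds hold even for learners that know it and may leave $\Pi$. Let $C$ bound the average inverse propensity of $\pi^*$, with $2K\le C\le T/4$, and put $n=T/C$.

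(i) We define a hereditary local entropy $h$, with fixed point $h(\varepsilon_n)\approx n\varepsilon_n^2$. For every class and context distribution, the minimax suboptimality is at least $\varepsilon_n/800$ (Theorem 3.3).

(ii) A multiresolution weighting estimator attains $O(\varepsilon_n\log^*n)$, and $O(\varepsilon_n)$ if $h$ is doubling. A pessimistic version adapts to unknown $C$ at an additive cost involving $\log\log C$ (Theorem 3.2).

(iii) For every $n\ge4$, some two-action class has minimax suboptimality of order $\varepsilon_n\log^*n$ (Theorem 3.4). Thus neither end of the characterization can be improved.

(iv) We characterize the classes that admit the root-$T$ rate, compute the rates in Table 1, and bound $\beta$ in (1) from below for all learners (Section 4).

| Two-action class, uniform contexts | Pointwise overlap | Average overlap |
|---|---|---|
| Thresholds on $[0,1]$ | $O(T^{-1/2})$ | $\Theta(T^{-1/2})$ |
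| Linear rules on a ball in $\mathbb R^p$, $p\ge2$ | $O(T^{-1/2})$ | $\Theta(\sqrt{\log T/T})$ |
| Trees on $[0,1]$ with $2k+1$ leaves, $k\ge1$ | $O(T^{-1/2})$ | $\Theta(\sqrt{\log T/T})$ |
| Convex regions in a disc | $O(T^{-1/2})$ | $\Theta(T^{-2/5})$ |

*Table 1: Minimax suboptimality as $T\to\infty$, with the class and $C\ge4$ fixed.*

## 2 Background

### 2.1 Data collecting process

The data $\{(X_t,A_t,Y_t)\}_{t=1}^T$ are i.i.d. The context $X_t\in\mathcal X$ has law $P$. The action $A_t$ lies in a set $\mathcal A$ of size $K$ and is drawn from a known behavior policy $e(X_t,\cdot)$. The reward $Y_t\in[0,1]$ has conditional mean $\mu(X_t,A_t)$, on which nothing is assumed.

We fix $P$ and a class $\Pi$ of measurable maps $\mathcal X\to\mathcal A$, at least two of which differ with positive probability. An *instance* consists of $e$ and the reward distributions.

The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. We write $\log^*x$ for the number of applications of $\log_2$ needed to bring $x$ to at most $1$.

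### 2.2 The performance metric

Let $Q(\pi)=\mathbb E[\mu(X,\pi(X))]$. We consider instances in which $Q$ has a maximizer $\pi^*$ over $\Pi$, and set $\mathcal L(\hat\pi)=Q(\pi^*)-Q(\hat\pi)$. Average overlap is measured by

$$\mathsf C(\pi)=\mathbb E\Big[\frac1{e(X,\pi(X))}\Big],\qquad \Pi_C=\{\pi\in\Pi:\mathsf C(\pi)\le C\}.$$

The minimax suboptimality is

$$\mathcal M(T,C)=\inf_{\hat\pi}\ \sup_{\text{instances with }\mathsf C(\pi^*)\le C}\mathbb E\,\mathcal L(\hat\pi).$$

The learner knows $\Pi,P,e$ and $C$. It may randomize and may return any measurable map $\mathcal X\to\mathcal A$. Throughout, $n=T/C$.

With $e_t=e(X_t,\pi(X_t))$, the quantity in (1) is $V=\max\{V_{\rm s},V_{\rm p},V_{\rm h}\}$, where

$$V_{\rm s}(\pi)^2=\frac1{T^2}\sum_t\frac{\mathbb 1\{A_t=\pi(X_t)\}}{e_t^2},\qquad V_{\rm p}(\pi)^2=\frac1{T^2}\sum_t\frac1{e_t},\qquad V_{\rm h}(\pi)^4=\frac1{T^4}\sum_t\frac1{e_t^3}.$$

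### 2.3 Policy class complexity

A *weight* is a measurable function $g:\mathcal X\times\mathcal A\to[0,1]$. It defines the pseudometric

$$d_g(\pi,\pi')=\mathbb E\Big[\mathbb 1\{\pi(X)\ne\pi'(X)\}\max\{g(X,\pi(X)),\,g(X,\pi'(X))\}\Big].$$

The weight $g\equiv1$ gives the Hamming distance. For two actions, $d_g$ is the Hamming distance on a subpopulation, that is, under a measure bounded above by $P$.

**Definition 2.1 (Hereditary local entropy).** Let $h(\varepsilon)$ be the supremum of $\log|F|$ over all weights $g$ and finite nonempty $F\subseteq\Pi$ such that
$$\varepsilon<d_g(\pi,\pi')\le4\varepsilon\quad\text{for all distinct }\pi,\pi'\in F.$$
For $n>0$, its fixed point is
$$\varepsilon_n=\sup\{\varepsilon>0:h(\varepsilon)\ge n\varepsilon^2\}.$$

Scaling $g$ down shows that $h$ is nonincreasing. Constant weights show that $h(\varepsilon)=0$ exactly when the Hamming diameter of $\Pi$ is at most $\varepsilon$. Hence $0<\varepsilon_n\le1$ and $\varepsilon_n\le\varepsilon_{n/2}\le\sqrt2\,\varepsilon_n$.

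For $B\ge1$, we call $h$ *$B$-doubling up to $\varepsilon$* if $h(\eta/2)\le B\max\{h(\eta),1\}$ for all $\eta\le\varepsilon$.

Finally, let $H(\varepsilon)$ be the logarithm of the largest size of a subset of $\Pi$ whose pairwise Hamming distances exceed $\varepsilon$. Clearly $h\le H$.

### 2.4 Related work

*Policy learning without uniform overlap.* The closest work is Jin et al. (2022). Wang et al. (2024), Gabbianelli et al. (2024) and Sakhi et al. (2024) give upper bounds in terms of $\mathsf C(\pi^*)$ or refinements of it, with complexity $\log|\Pi|$ or a PAC-Bayesian divergence. Cortes et al. (2010) study importance weighting under a second-moment bound. These results do not identify the complexity that a given class must incur. Nguyen-Tang and Arora (2025) and the recent preprint arXiv:2612.44285 study minimax complexity under a model for the rewards, which we do not assume.

*Local entropy.* Fixed points of local entropy, and their use with Fano's inequality, go back to Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Zhivotovskiy and Hanneke (2018) maximize a local entropy over point sets to analyze classification under bounded noise. Definition 2.1 instead maximizes over subpopulations of one distribution. Hanneke and Yang (2015) introduced the star number and related it to worst-case local entropy. Corollary 4.2 uses a fixed-distribution version of that relation.

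*Chaining.* Learning through covers under a known distribution is due to Benedek and Itai (1991). Our estimator is related to chaining with adaptive truncation (Ossiander, 1987). Here the truncation levels are set by the propensities and are part of the estimator.

## 3 Learning under average overlap

### 3.1 What makes average overlap difficult?

We begin informally. Suppose an action is logged with propensity $\varepsilon/C$. A policy can take it on a region of mass $\varepsilon$ while adding only $C$ to its average inverse propensity. That region yields about $n\varepsilon^2$ observations of the action, whereas a propensity of $1/C$ would yield $n\varepsilon$. If the class offers $e^h$ well-separated regions of this kind, finding the right one requires $n\varepsilon^2\gtrsim h$. The behavior policy can create this shortage on any subpopulation, which explains the supremum over $g$.

### 3.2 A multiresolution estimator

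Our estimator approximates a policy coarsely where propensities are small, and uses larger covers where they are large. Fix $C\ge1$ and $\varepsilon\in(0,1)$, and let

$$\omega(x,a)=\varepsilon\max\Big\{1,\frac1{Ce(x,a)}\Big\}.$$

Choose integers $0=j_0<j_1<\cdots$ and $0\le s_1\le s_2\le\cdots$. Let $J$ be the first index with $2^{-j_J}<\varepsilon$. Define

$$W_k=\{\omega\le2^{-j_k}\},\qquad g_k=\min\{1,2^{j_k}\omega\},\qquad \eta_k=2^{-s_k}\varepsilon.$$

Note that $W_J=\emptyset$. Take a smallest $\eta_k$-cover $\mathcal N_k\subseteq\Pi_C$ of $\Pi_C$ in $d_{g_k}$, and let $\pi_k\in\mathcal N_k$ be a point nearest to $\pi$. The estimator is

$$\widetilde Q(\pi)=\sum_{k=1}^J\hat q(\pi_k,W_{k-1}\setminus W_k),\qquad \hat q(\pi,W)=\frac1T\sum_{t=1}^T\frac{\mathbb 1\{A_t=\pi(X_t),\ (X_t,A_t)\in W\}}{e(X_t,A_t)}\,Y_t.$$

For $\varepsilon\ge1$ we set $\widetilde Q=0$.

**Proposition 3.1.** *Suppose $n\ge4$ and $n\varepsilon^2\ge\max\{h(\varepsilon),1/2\}$. The sequences $(j_k)$ and $(s_k)$ can be chosen so that, for every $y\ge0$, with probability at least $1-e^{-y}$,*

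$$\sup_{\pi\in\Pi_C}|\widetilde Q(\pi)-Q(\pi)|\lesssim\varepsilon\Big(\log^*n+\frac y{n\varepsilon^2}\Big).$$

*If $h$ is $B$-doubling up to $\varepsilon$, another choice replaces $\log^*n$ by a constant $c_B\ge 1$ depending only on $B$.*

### 3.3 Upper bounds

Maximizing $\widetilde Q$ over $\Pi_C$ gives part (a) below. Part (b) applies the pessimism principle across dyadic values of $C$.

**Theorem 3.2.**

(a) *If $C\ge1$ and $n\ge4$, then $\mathcal M(T,C)\lesssim\varepsilon_n\log^*n$. If also $h$ is $B$-doubling up to $2\varepsilon_n$, then $\mathcal M(T,C)\lesssim c_B\,\varepsilon_n$.*

(b) *Let $T\ge4$ and $\delta\in(0,1/2)$. There is a learner that uses $P$ and $e$, but no overlap level, with the following guarantee. On every instance with $C^*=\mathsf C(\pi^*)<\infty$, with probability at least $1-\delta$,*

$$\mathcal L(\hat\pi)\lesssim(\log^*T)\Bigg\{\varepsilon_{T/C^*}+\sqrt{\frac{C^*\log(\log(4C^*)/\delta)}T}\Bigg\}.$$

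*If $h$ is $B$-doubling at all scales, $c_B$ can replace $\log^*T$.*

Both learners return members of $\Pi$. The proofs are in Appendix B.

### 3.4 Minimax optimality

The lower bound requires no regularity of $\Pi$ or $P$.

**Theorem 3.3.** *Let $C\ge2K$ and $0<\varepsilon<\varepsilon_n$. There are a behavior policy with all propensities at least $\varepsilon/C$ and finitely many Bernoulli reward models with the following properties.*

(a) *In each model, $\Pi$ contains a policy that is optimal among all maps, and every optimal policy satisfies $\mathsf C(\pi^*)\le C$.*

(b) *Every learner has $\mathbb P(\mathcal L(\hat\pi)\ge\varepsilon/240)\ge0.3$ in at least one model.*

*In particular, $\mathcal M(T,C)\ge\varepsilon_n/800$.*

Together, the two theorems give

$$\varepsilon_n\ \lesssim\ \mathcal M(T,C)\ \lesssim\ \varepsilon_n\log^*n\qquad\text{for }2K\le C\le T/4.$$

Doubling classes attain the left end. The right end is attained as well.

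**Theorem 3.4.** *Let $K=2$ and $4\le C\le T/4$. There are a finite context space, a distribution $P$ and a class $\Pi$, all depending on $n$, such that $\varepsilon_n\asymp n^{-1/2}$ and*
$$\mathcal M(T,C)\ge\frac{\varepsilon_n\log^*n}{128}.$$

The class in this example is nested up to a small error, so on every subpopulation it resembles a class of thresholds. The errors accumulate over order $\log^*n$ strata with very different propensities. Both lower bounds are proved in Appendix C.

## 4 Implications for common policy classes

In Corollaries 4.1–4.3 we assume $2K\le C\le T/4$. Proofs are in Appendix D. The first result separates average from pointwise overlap by a power of $T$.

**Corollary 4.1.** *The following hold with constants depending on $(\Pi,P)$.*

(a) *If $H(\varepsilon)\asymp\varepsilon^{-\rho}$ as $\varepsilon\to0$, for some $\rho>0$, then $\mathcal M(T,C)\asymp(C/T)^{1/(2+\rho)}$.*

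(b) *If $H(\varepsilon)\lesssim\varepsilon^{-\rho}$ with $0<\rho<1$, then the minimax suboptimality over instances with $e(X,\pi^*(X))\ge1/C$ almost surely is $O(\sqrt{C/T})$.*

Part (b) is standard chaining and is included for comparison. Under uniform contexts, convex subsets of a disc have $\rho=1/2$, and monotone rules on $[0,1]^2$ have $\rho=1$ (Dudley, 1999, Chapter 8). Their rates under average overlap are therefore $T^{-2/5}$ and $T^{-1/3}$.

Define the star number $\mathfrak s$ of $(\Pi,P)$ as the supremum of all $k$ for which some $\pi_1,\dots,\pi_k\in\Pi$ satisfy
$$P\big(\pi_i(X)\ne\pi_j(X)\text{ for all }j\ne i\big)>0\quad\text{for each }i.$$

**Corollary 4.2.** *If $\mathfrak s<\infty$, then $\mathcal M(T,C)\le c_{\mathfrak s}\sqrt{C/T}$, where $c_{\mathfrak s}$ depends only on $\mathfrak s$. If $\mathfrak s=\infty$, then $\sqrt T\,\mathcal M(T,C)\to\infty$ for each fixed $C\ge2K$.*

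Thresholds $\mathbb 1\{x\le\theta\}$ have $\mathfrak s\le2$.

This corollary also shows that the supremum over weights in Definition 2.1 cannot be dropped. Consider linear rules through the origin, with $P$ uniform on the unit sphere in $\mathbb R^3$. Hamming distance is proportional to angle, so the ordinary local entropy is bounded. But arbitrarily many hemispheres cut disjoint slivers from a fixed small spherical cap, so $\mathfrak s=\infty$.

**Corollary 4.3.** *Let $K=2$.*

(a) *Let $P$ be uniform on $[0,1]$ and $k\ge1$. Let $\Pi$ consist of the decision trees with at most $2k+1$ leaves, or of the linear rules in the features $(1,x,\dots,x^{2k})$. If $n/k$ exceeds an absolute constant, then*
$$\mathcal M(T,C)\asymp\sqrt{\frac{k\log(n/k)}n}.$$

(b) *Let $\Pi$ consist of all halfspaces in $\mathbb R^p$, $p\ge2$, and let $P$ have a density bounded away from zero on some ball. Then $\mathcal M(T,C)\asymp\sqrt{\log n/n}$, with constants depending on $p$ and $P$.*

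Finally, the lower bound applies to (1) itself, with all three components of $V$.

**Corollary 4.4.** *Put $n=T/(2K)$ and suppose $n\varepsilon_n^2\ge1$. If a learner satisfies $\mathbb P(\mathcal L(\hat\pi)\le\beta V(\pi^*))\ge0.9$ on every instance, then*
$$\beta\ge\frac{\sqrt n\,\varepsilon_n}{2400}.$$

For the classes in Corollary 4.3(a), whose Natarajan dimension is $2k+1$, this forces $\beta\gtrsim\sqrt{k\log T}$ once $T/k^2$ exceeds an absolute constant. The factor in (1) is then optimal in the dimension and the logarithm jointly. Under Corollary 4.1(a), $\beta$ must grow at least as fast as $T^{\rho/(4+2\rho)}$.

## 5 Discussion

Under average overlap, chaining gains little over a union bound. Indeed, Lemma A.1 below gives, for every class and $\varepsilon<1$,

$$\frac{H(2\varepsilon)}{\lceil\log_2(1/\varepsilon)\rceil}\le h(\varepsilon)\le H(\varepsilon).$$

Our lower bounds carry over to adaptively collected data, which include batched data as a special case. We have not extended the upper bounds to adaptive collection or to an unknown context distribution. The lower bounds do not cover $C<2K$.

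## Appendix A: Auxiliary lemmas

**Lemma A.1.** *Let $k\ge1$ be an integer. If $\Pi'\subseteq\Pi$ has $d_g$-diameter at most $2^{k+1}\eta$, then it contains an $\eta$-cover of itself of size at most $e^{kh(\eta)}$.*

*Proof.* Assume $h(\eta)<\infty$ and put $r=2^{k-1}\eta$. A maximal subset of $\Pi'$ with pairwise distances above $r$ has all its distances in $(r,4r]$. It therefore has at most $e^{h(r)}\le e^{h(\eta)}$ members, and it is an $r$-cover. This settles $k=1$. For $k>1$, each $r$-ball in $\Pi'$ has diameter at most $2^k\eta$, and we apply induction to each ball. ∎

Write $G_\pi=\{(x,\pi(x)):x\in\mathcal X\}$ for the graph of $\pi$. Let $\bar P$ be the product of $P$ and counting measure on $\mathcal A$.

**Lemma A.2.** *Let $F$ and $g$ be as in Definition 2.1, and fix $\pi_0\in F$. Set*
$$\varphi(x,a)=\mathbb 1\{a\ne\pi_0(x)\}\max\{g(x,a),g(x,\pi_0(x))\},\qquad dm=\varphi\,d\bar P.$$
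*Then $m(G_\pi)\le4\varepsilon$ for all $\pi\in F$, and $m(G_\pi\triangle G_{\pi'})>\varepsilon$ for all distinct $\pi,\pi'\in F$.*

*Proof.* We have $m(G_\pi)=d_g(\pi,\pi_0)$. For $a\ne a'$, we have $\varphi(x,a)+\varphi(x,a')\ge\max\{g(x,a),g(x,a')\}$, whether or not one of the two actions is $\pi_0(x)$. Integrating gives $m(G_\pi\triangle G_{\pi'})\ge d_g(\pi,\pi')$. ∎

We also use the packing theorem of Haussler (1995). Suppose a family of sets has VC dimension at most $v$, and its pairwise symmetric differences have probability at least $\eta\in(0,1]$. Then it has at most $e(v+1)(2e/\eta)^v$ members.

## Appendix B: Proofs of the upper bounds

### B.1 Proof of Proposition 3.1

The case $\varepsilon\ge1$ is trivial. Otherwise, we use two facts:

$$\frac1{e(x,a)}\le\frac{C\omega(x,a)}\varepsilon,\qquad \mathbb E\,\omega(X,\pi(X))\le2\varepsilon\quad\text{for }\pi\in\Pi_C. \tag{2}$$

**Cover sizes.** By (2), $\Pi_C$ has $d_{g_k}$-diameter at most $4\varepsilon2^{j_k}=2^{j_k+s_k+2}\eta_k$. Lemma A.1 gives
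$$\log|\mathcal N_k|\le L_k:=(j_k+s_k+1)\,h(\eta_k).$$
The sequence $L_k$ is nondecreasing.

**Bias.** For $W\subseteq W_0$, the estimator $\hat q(\pi,W)$ has mean $\int_{G_\pi\cap W}\mu\,d\bar P$. By (2) and Markov's inequality, $\bar P(G_\pi\setminus W_0)\le2\varepsilon$. On $W_{k-1}\setminus W_k$ we have $g_k=1$. Replacing $\pi$ by $\pi_k$ on this set thus changes the mean by at most $d_{g_k}(\pi,\pi_k)\le\eta_k$. Hence
$$|\mathbb E\widetilde Q(\pi)-Q(\pi)|\le2\varepsilon+\sum_{k=1}^J\eta_k.$$

**Fluctuations.** Since $W_J=\emptyset$, summation by parts gives

$$\widetilde Q(\pi)=\hat q(\pi_1,W_0)+\sum_{k=2}^J\big\{\hat q(\pi_k,W_{k-1})-\hat q(\pi_{k-1},W_{k-1})\big\}.$$

As $\pi$ varies, the $k$th term ranges over at most $e^{2L_k}$ i.i.d. averages. By (2), their summands are bounded in absolute value by $C2^{-j_{k-1}}/\varepsilon$.

For $k=1$, the second moment of a summand is at most $\mathsf C(\pi_1)\le C$. For $k\ge2$, note that $1/e\le(C2^{-j_{k-1}}/\varepsilon)\,g_{k-1}$ on $W_{k-1}$. The second moment is therefore at most

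$$\frac{C2^{-j_{k-1}}}\varepsilon\cdot2\,d_{g_{k-1}}(\pi_k,\pi_{k-1})\le4C2^{-j_{k-1}}.$$

The last step uses $g_{k-1}\le g_k$ and the triangle inequality through $\pi$.

Apply Bernstein's inequality to each average with failure probability $2\exp(-2L_k-y-k-1)$. The total failure probability is at most $e^{-y}$. Outside the failure event, the $k$th term deviates from its mean by $O(\varepsilon(\sqrt{z_k}+z_k))$ for all $k$ and $\pi$, where
$$z_k=\frac{2^{-j_{k-1}}(2L_k+y+k+1)}{n\varepsilon^2}.$$

Since $j_{k-1}\ge k-1$ and $n\varepsilon^2\ge1/2$, the terms $y+k+1$ contribute $O(\varepsilon(1+y/(n\varepsilon^2)))$ in total. Writing $u_k=2^{-j_{k-1}}L_k/(n\varepsilon^2)$, we obtain

$$\sup_{\Pi_C}|\widetilde Q-Q|\lesssim\varepsilon\Big\{1+\frac y{n\varepsilon^2}+\sum_{k=1}^J\big(2^{-s_k}+\sqrt{u_k}+u_k\big)\Big\}. \tag{3}$$

**General classes.** Take $s_k=0$ and $j_k=2^{j_{k-1}}$. Then $u_k\le(j_k+1)/j_k\le2$. Since $1/\varepsilon\le\sqrt{2n}<n$, we have $J\le\log^*n$. The sum in (3) is $O(\log^*n)$.

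**Doubling classes.** Take $s_k=k$ and $j_k=bk$, with $b=\lceil\log_2B\rceil+1$. Then $h(\eta_k)\le B^k\max\{h(\varepsilon),1\}\le2B^kn\varepsilon^2$. It follows that
$$u_k\le2^{b+1}(bk+k+1)2^{-k}.$$
The sum in (3) is bounded in terms of $B$ alone. ∎

### B.2 Proof of Theorem 3.2

(a) Put $\varepsilon=2\varepsilon_n$, so that $h(\varepsilon)<n\varepsilon^2$. If $h(\varepsilon)=0$, every member of $\Pi$ has suboptimality at most $\varepsilon$. Otherwise $n\varepsilon^2>\log2$, and Proposition 3.1 applies.

Let $\hat\pi$ maximize $\widetilde Q$ over $\Pi_C$. A maximizer exists because $\widetilde Q$ takes finitely many values. Then $\mathcal L(\hat\pi)\le2\sup_{\Pi_C}|\widetilde Q-Q|$, and integrating the tail bound proves the claim.

(b) For each integer $i\ge0$ with $n_i=T/2^i\ge4$, put $y_i=\log((i+2)^2/\delta)$. Apply Proposition 3.1 with $C=2^i$, $y=y_i$ and
$$\varepsilon=\varepsilon^{(i)}:=\max\{2\varepsilon_{n_i},\sqrt{y_i/n_i}\}.$$
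This gives estimators $\widetilde Q_i$ and known radii $r_i\lesssim\varepsilon^{(i)}\log^*T$. In the doubling case, $r_i\lesssim c_B\varepsilon^{(i)}$. With probability at least $1-\delta$, we have $|\widetilde Q_i-Q|\le r_i$ on $\Pi_{2^i}$ for all $i$.

Maximize $\widetilde Q_i(\pi)-r_i$ over $i$ and $\pi\in\Pi_{2^i}$, and return the resulting policy. If all these sets are empty, return any member of $\Pi$.

If $C^*>T/8$, the claim is trivial. Otherwise $i=\lceil\log_2C^*\rceil$ is an available index, and on the event above
$$Q(\hat\pi)\ge\widetilde Q_i(\pi^*)-r_i\ge Q(\pi^*)-2r_i.$$
Finally, $n_i\ge T/(2C^*)$, $\varepsilon_{n_i}\le\sqrt2\,\varepsilon_{T/C^*}$ and $y_i\lesssim\log(\log(4C^*)/\delta)$. ∎

## Appendix C: Proofs of the lower bounds

### C.1 Proof of Theorem 3.3

Since $\varepsilon<\varepsilon_n$, there are $F$ and $g$ as in Definition 2.1 such that $N=|F|$ satisfies $\log N\ge n\varepsilon^2$. In particular, $N\ge2$. Take $\pi_0,\varphi,m$ from Lemma A.2.

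**Behavior policy.** For $a\ne\pi_0(x)$, set
$$e(x,a)=\Big(K+\frac{C\varphi(x,a)}{8\varepsilon}\Big)^{-1}.$$
Give the remaining probability, which is at least $1/K$, to $\pi_0(x)$. Then, everywhere,

$$\frac1e\le K+\frac{C\varphi}{8\varepsilon}\le\frac C\varepsilon,\qquad e\varphi\le\frac{8\varepsilon}C. \tag{4}$$

**Rewards.** Let $\Delta=1/120$. For $\sigma\in F$, use Bernoulli rewards with mean $\frac12+\Delta\varphi$ on $G_\sigma$ and mean $\frac12-\Delta\varphi$ elsewhere. For every map $\pi$, this model satisfies

$$Q(\sigma)-Q(\pi)=\Delta\,m(G_\sigma\triangle G_\pi). \tag{5}$$

Thus $\sigma$ is optimal among all maps. Every optimal $\pi$ has $m(G_\pi)=m(G_\sigma)\le4\varepsilon$, so (4) gives $\mathsf C(\pi)\le K+C/2\le C$. This proves (a).

**Information.** Let $\mathbb P_\sigma$ be the law of the data in model $\sigma$. Let $\mathbb P_-$ be their law when the mean is $\frac12-\Delta\varphi$ everywhere. For $0\le z\le\Delta$, bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
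$$\mathrm{kl}\big(\tfrac12+z,\tfrac12-z\big)\le\frac{4z^2}{1/4-z^2}\le17z^2.$$
By (4),

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_-)\le17\Delta^2T\int_{G_\sigma}e\varphi^2\,d\bar P\le17\Delta^2T\cdot\frac{8\varepsilon}C\cdot4\varepsilon\le0.04\log N.$$

Draw $\sigma$ uniformly from $F$. If $N\ge3$, Fano's inequality shows that every estimator of $\sigma$ errs with probability at least $0.96-\log2/\log3>0.3$. If $N=2$, Pinsker's inequality through $\mathbb P_-$ bounds the total variation between the two laws by $2\sqrt{0.02\log2}<0.24$. The error probability again exceeds $0.3$.

Given a learner, estimate $\sigma$ by a member of $F$ whose graph is nearest to $G_{\hat\pi}$ under $m$. By Lemma A.2, an error implies $m(G_\sigma\triangle G_{\hat\pi})>\varepsilon/2$. By (5), it then implies $\mathcal L(\hat\pi)>\varepsilon/240$. This proves (b). Letting $\varepsilon\uparrow\varepsilon_n$ gives the bound on $\mathcal M$. ∎

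### C.2 Proof of Theorem 3.4

Call the two actions treatment and control, and put $\alpha=n^{-1/2}$. Define

$$N_1=1,\qquad q_r=2^{r+4}N_r^2,\qquad N_{r+1}=N_r2^{q_r},\qquad b_r=2^rN_r.$$

Let $R$ be the largest index with $b_R\le\sqrt n$. Since $b_1=2$, we have $R\ge1$.

We have $b_{r+1}=2b_r2^{q_r}\le2^{9b_r^2}$, so $\log^*b_{r+1}\le\log^*b_r+4$. Also $n<b_{R+1}^2\le2^{b_{R+1}}$. Hence

$$\log^*n\le4R+2\le6R. \tag{6}$$

**Contexts.** There are $R$ layers. Layer $r$ has $N_r$ cells, indexed by tuples $(S_1,\dots,S_{r-1})$ with $S_i\subseteq[q_i]$. Each cell has mass $\alpha$ and consists of $q_r$ equally likely points, labeled by $[q_r]$. Layer $r$ has mass $N_r\alpha\le2^{-r}$. The remaining mass is placed on one extra point.

Order the subsets of each $[q_i]$ arbitrarily, and order tuples lexicographically.

**Policies.** There is one policy for each $\theta=(S_1,\dots,S_R)$. In layer $r$, its treated set $D_\theta$ consists of:

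- every cell preceding the cell $(S_1,\dots,S_{r-1})$;
- the points with labels in $S_r$ within the cell $(S_1,\dots,S_{r-1})$.

No policy treats the extra point.

**Entropy.** Let $\theta<\theta'$ first differ in coordinate $r$. Their treated sets agree in layers before $r$. In layer $r$ they differ only within one cell. In each later layer, the cell indexed by $\theta$ precedes the cell indexed by $\theta'$, so $D_\theta\subseteq D_{\theta'}$ there. Thus $P(D_\theta\setminus D_{\theta'})\le\alpha$.

For any weight $g$, we have $d_g(\theta,\theta')=\nu(D_\theta\triangle D_{\theta'})$ for a measure $\nu\le P$. Therefore

$$|\nu(D_{\theta'})-\nu(D_\theta)|\le d_g(\theta,\theta')\le|\nu(D_{\theta'})-\nu(D_\theta)|+2\alpha.$$

Suppose $\varepsilon\ge4\alpha$ and a family has pairwise distances in $(\varepsilon,4\varepsilon]$. Its values $\nu(D_\theta)$ are more than $\varepsilon/2$ apart and lie in an interval of length $4\varepsilon$. The family thus has at most eight members.

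It follows that $h(\varepsilon)\le\log8<n\varepsilon^2$ for $\varepsilon\ge4\alpha$, so $\varepsilon_n\le4\alpha$. The Hamming diameter is at least $\alpha$, so $h(\alpha/2)\ge\log2$ and $\varepsilon_n\ge\alpha/2$.

**Behavior policy.** In layer $r$, treat with probability $p_r=2^{r+1}N_r\alpha/C\le1/2$. At the extra point, treat with probability $1/2$. Every policy in the class satisfies
$$\mathsf C(\pi)\le2+\sum_r\frac{N_r\alpha}{p_r}\le2+\frac C2\le C.$$

**Rewards.** Draw independent uniform signs $\xi_x$, one for each point in the layers. Treatment at $x$ yields the reward $(1+\xi_x)/2$. All other rewards equal $1/2$. We bound the suboptimality averaged over $\xi$.

Choose $S_1,S_2,\dots$ successively, letting $S_r$ be the labels of the positive points in the cell $(S_1,\dots,S_{r-1})$. The index of this cell depends only on signs in earlier layers. Relative to control, the preceding cells in layer $r$ therefore contribute zero in expectation, and the chosen cell contributes $\alpha/4$. Hence
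$$\mathbb E\,Q(\pi^*)\ge\frac12+\frac{R\alpha}4.$$

Given the data, the sign of a point that was never treated remains uniform. Such a point contributes zero expected gain to any learner. A given point in layer $r$ is treated in the data with probability at most
$$T\cdot\frac\alpha{q_r}\cdot p_r=\frac{2^{r+1}N_r}{q_r}=\frac1{8N_r}.$$
Consequently,
$$\mathbb E\,Q(\hat\pi)\le\frac12+\frac12\sum_{r=1}^R\frac{N_r\alpha}{8N_r}=\frac12+\frac{R\alpha}{16}.$$

Thus $\mathcal M(T,C)\ge3R\alpha/16$. Combining this with (6) and $\alpha\ge\varepsilon_n/4$ proves the theorem. ∎

## Appendix D: Proofs for Section 4

### D.1 Proof of Corollary 4.1

(a) Cover $\Pi$ by at most $e^{H(2^k\varepsilon)}$ Hamming balls of radius $2^k\varepsilon$, and apply Lemma A.1 to each. A ball of radius $\varepsilon$ contains at most one member of a set with pairwise distances above $2\varepsilon$. Hence
$$H(2\varepsilon)\le H(2^k\varepsilon)+kh(\varepsilon).$$

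For a large enough constant $k$, this gives $h(\varepsilon)\gtrsim\varepsilon^{-\rho}$ for all small $\varepsilon$. Since $h\le H$, we get $h(\varepsilon)\asymp\varepsilon^{-\rho}$ as $\varepsilon\to0$. So $h$ is doubling and $\varepsilon_n\asymp n^{-1/(2+\rho)}$. Apply Theorems 3.2(a) and 3.3.

(b) Restrict to the policies with $e(X,\pi(X))\ge1/C$ almost surely. For $0\le k\le J=\lceil\log_2\sqrt n\rceil$, take a Hamming $2^{-k}$-cover within this subclass, of log-size $O(2^{k\rho})$. Let $\pi_k$ be a nearest point to $\pi$ in the $k$th cover. Estimate $Q(\pi)$ by $\hat q(\pi_J,\mathcal X\times\mathcal A)$, and telescope along $\pi_0,\dots,\pi_J$.

The summands of the $k$th term are bounded by $C$ and have second moment at most $6C2^{-k}$. Bernstein's inequality and a union bound show that the expected uniform error is at most a constant times
$$2^{-J}+\sum_{k=0}^J\Big(\sqrt{2^{-k(1-\rho)}/n}+2^{k\rho}/n\Big)\lesssim n^{-1/2}.$$
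Maximizing the estimate over the subclass proves the claim. ∎

### D.2 Proof of Corollary 4.2

Suppose $\mathfrak s=\infty$ and fix $k$. There are policies $\pi_1,\dots,\pi_k$ for which the disjoint sets $U_i=G_{\pi_i}\setminus\bigcup_{j\ne i}G_{\pi_j}$ have positive $\bar P$-measure. For small $\varepsilon$, the function
$$g=\sum_i\frac{2\varepsilon}{\bar P(U_i)}\mathbb 1_{U_i}$$
is a weight, and $2\varepsilon\le d_g(\pi_i,\pi_j)\le4\varepsilon$ for $i\ne j$. Thus $h(\varepsilon)\ge\log k$ for all small $\varepsilon$. It follows that $\sqrt n\,\varepsilon_n\to\infty$, and Theorem 3.3 applies.

Suppose $\mathfrak s<\infty$. Take $F$ and $m$ as in Lemma A.2, with $|F|\ge2$. Delete from $\mathcal X\times\mathcal A$ the $\bar P$-null atoms of the finite algebra generated by the graphs of $F$. Let $W$ be the union of what remains of these graphs.

In a minimal subfamily covering $W$, each member contains an atom that no other member contains. Such a subfamily has at most $\mathfrak s$ members, so $m(W)\le4\mathfrak s\varepsilon$. Likewise, a shattered set of $v$ points yields $v$ graphs that each have an atom of their own. The VC dimension is therefore at most $\mathfrak s$.

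Haussler's theorem, applied to $m/m(W)$ on $W$, gives $|F|\le e(\mathfrak s+1)(8e\mathfrak s)^{\mathfrak s}$. So $h$ is bounded in terms of $\mathfrak s$, and hence doubling. Apply Theorem 3.2(a). ∎

### D.3 Proof of Corollary 4.3

(a) Both classes have VC dimension $2k+1$ and contain all unions of $k$ intervals, up to null sets. Let $\varepsilon\le1/16$. Haussler's theorem gives $h(\varepsilon)\lesssim k\log(1/\varepsilon)$.

For the reverse bound, put $q=\lfloor1/\varepsilon\rfloor$. Divide $[0,1]$ into $k$ equal blocks, and each block into $q$ equal cells. A word in $[q]^k$ defines a policy that treats one cell per block.

The greedy Gilbert–Varshamov construction gives at least $q^k/(2^kq^{k/2})=(q/4)^{k/2}$ words that pairwise differ in more than $k/2$ places. The corresponding policies have Hamming distances in $(1/q,2/q]\subseteq(\varepsilon,4\varepsilon]$.

Thus $h(\varepsilon)\asymp k\log(1/\varepsilon)$ on $(0,1/16]$, and $h$ is doubling there with an absolute constant. For large $n/k$, we have $\varepsilon_n\asymp\sqrt{k\log(n/k)/n}$ and $2\varepsilon_n\le1/16$. Apply Theorems 3.2(a) and 3.3.

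(b) Choose a weight $g(x)$ such that $g\,dP$ is a positive multiple of Lebesgue measure on the ball and vanishes elsewhere. A cap of the ball with weighted mass $\varepsilon$ has angular radius of order $\varepsilon^{1/(p+1)}$. For small $\varepsilon$, there are therefore order $\varepsilon^{-(p-1)/(p+1)}$ disjoint such caps. The halfspaces cutting them off have pairwise $d_g$-distance $2\varepsilon$.

With Haussler's theorem, this gives $h(\varepsilon)\asymp\log(1/\varepsilon)$ as $\varepsilon\to0$. The same two theorems finish the proof. ∎

### D.4 Proof of Corollary 4.4

Apply Theorem 3.3 with $C=2K$ and $\varepsilon=\varepsilon_n/2$. In each model, all propensities are at least $\varepsilon/C$ and $\mathsf C(\pi^*)\le C$. Hence

$$\mathbb EV_{\rm s}(\pi^*)^2=\mathbb EV_{\rm p}(\pi^*)^2\le\frac1n,\qquad \mathbb EV_{\rm h}(\pi^*)^4\le\frac{(C/\varepsilon)^2C}{T^3}\le\frac4{n^2}.$$

Markov's inequality gives $\mathbb P(V(\pi^*)>5/\sqrt n)\le2/25+4/625<0.1$. In one of the models, with probability at least $0.3-0.1-0.1>0$,
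$$\frac{\varepsilon_n}{480}\le\mathcal L(\hat\pi)\le\beta V(\pi^*)\le\frac{5\beta}{\sqrt n}.$$
Rearranging proves the claim. ∎

## References

- Benedek, G. and Itai, A. (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science*.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*.
- Cortes, C., Mansour, Y. and Mohri, M. (2010). Learning bounds for importance weighting. *NeurIPS*.
- *Decision-entropy modulus: Sharp complexity characterizations for offline bandits.* arXiv:2612.44285.
- Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.
- Gabbianelli, G., Neu, G. and Papini, M. (2024). Importance-weighted offline learning done right. *ALT*. arXiv:2309.15771.
- Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *JMLR*.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*.
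- Jin, Y., Ren, Z., Yang, Z. and Wang, Z. (2022). Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.
- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*.
- Nguyen-Tang, T. and Arora, R. (2025). On the statistical complexity of offline decision-making. arXiv:2501.06339.
- Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*.
- Sakhi, O., Aouali, I., Alquier, P. and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.
- Wang, L., Krishnamurthy, A. and Slivkins, A. (2024). Oracle-efficient pessimism: Offline policy optimization in contextual bandits. *AISTATS*.
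- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.
- Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*. arXiv:1606.00922.
- Zhou, Z., Athey, S. and Wager, S. (2023). Offline multi-action policy learning: Generalization and optimization. *Operations Research*.
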